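# A Gauss–Markov Theorem for Computation-Aware Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable Gaussian process (GP) methods compress $n$ responses into $i\ll n$ linear projections, called actions. Under Gaussian noise this costs almost nothing. We determine what it costs under outliers. On balanced designs, for every noise law with finite Fisher information and at least Gaussian tails, no estimator built from $o(n)$ actions improves to first order on the ordinary Gaussian-likelihood GP. This holds even if the actions are chosen adaptively, the noise law is known and post-processing is unlimited. When a fraction $\varepsilon$ of the responses are gross outliers, we prove matching bounds for every kernel and design: $i$ actions are worth a subset of about $i/\varepsilon$ observations. For Matérn kernels, the number of actions needed for the optimal rate therefore jumps from $n^{d/(2\nu+d)}$ to order $\varepsilon n$. Transforming the responses before projecting them preserves at most the method-of-moments information of the transformation, whereas recentering it once restores full efficiency. The main tool is a new result on independent variables: sublinearly many adaptive linear measurements reveal only the affine part of an additive statistic.

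## 1 Introduction

GPs are the standard surrogate in regression and Bayesian optimization, but large datasets pose two problems for them. Exact inference is expensive, and a Gaussian likelihood is sensitive to outliers. Each problem has a remedy. Computation-aware GPs (CaGP) condition on a few projections of the responses [3, 4], and under Gaussian noise they contract at optimal rates with $i\ll n$ [5]. Heavy-tailed likelihoods and robust conjugate GPs limit the effect of outliers [2, 8].

Sinaga, Martinelli and Kaski [1] combined the two remedies in RCaGP. Their thesis is that the problems are coupled, because approximation makes outliers more harmful. They support it with experiments and with an influence bound for one outlier. This leaves open whether the coupling is a defect of particular algorithms or a limit on all of them, and how many actions robustness requires.

A central limit theorem does not settle the question. Projections need not be close to Gaussian, since they can read single responses. Linear measurements can also locate outliers [13], and an adaptive policy can steer later actions away from those it has found.

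**Contributions.** Let $V$ be the variance of the noise and $J\ge 1/V$ its Fisher information. Let $R_n(a)$ be the risk of an exact GP under Gaussian noise of precision $a$. This work

1. **(Impossibility)** proves that the best risk attainable from $o(n)$ adaptive actions is $R_n(1/V)$, while the full data allow $R_n(J)$. Projection thus removes the whole first-order benefit of a robust likelihood (Theorem 4.1, Corollary 4.2).
2. **(Sharp trade-off)** proves a finite-sample law for contaminated Gaussian noise. Removing outliers costs about one action each, for every kernel and design (Theorem 4.4).
3. **(Role of the mean)** extends the bound to weights fixed in advance, and shows that one recentering step attains $R_n(J)$ at low rank (Section 5).

## 2 Background

**Regression model.** Let $\mathbf f\sim\mathcal N(0,K)$ be the latent values at $n$ fixed inputs, where $K$ is positive definite with unit diagonal. We observe $\mathbf y=\mathbf f+\boldsymbol\xi$. The $\xi_j$ are i.i.d. with density $p$ and independent of $\mathbf f$.

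**Assumption 2.1.** The density $p$ is absolutely continuous, its score $\rho=-p'/p$ satisfies $J=\mathbb E\rho(\xi)^2<\infty$, and $p(t)\ge ce^{-Ct^2}$ for some $c,C>0$.

This covers Student-$t$ and Laplace noise, and Gaussian noise plus an arbitrary independent outlier term. We allow $V=\infty$. The noise law is treated as known, which only strengthens a lower bound, and we center it when $V<\infty$.

The risk of an estimator is $\mathrm{Risk}(\hat{\mathbf f})=\frac1n\mathbb E|\hat{\mathbf f}-\mathbf f|^2$. For $a>0$, put
$$\Sigma_a=(K^{-1}+aI)^{-1},\qquad R_n(a)=\tfrac1n\operatorname{tr}\Sigma_a .$$
Let $T_n(i)$ be $1/n$ times the sum of all but the $i$ largest eigenvalues of $K$.

**Computation-aware GP.** With actions $S\in\mathbb R^{n\times i}$ and noise precision $a$, the CaGP mean is $KS(S^\top(K+a^{-1}I)S)^{-1}S^\top\mathbf y$. For the $i$ leading eigenvectors of $K$, with orthogonal projector $\Pi$, this equals $a\Pi\Sigma_a\mathbf y$. Its risk depends only on second moments. Splitting the error along $\Pi$ gives, for any centered noise of variance $1/a$,
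$$\mathrm{Risk}(a\Pi\Sigma_a\mathbf y)\le R_n(a)+T_n(i).\tag{1}$$

**Robust computation-aware GP.** RCaGP uses a weight $w(y)\propto(1+y^2/c^2)^{-1/2}$, centered at the prior mean. In the CaGP formula it replaces $y_j$ by $y_j-\sigma^2\partial_y\log w^2(y_j)$, and the $j$th noise variance by a multiple of $w(y_j)^{-2}$. For given $S$, it therefore sees the data through linear projections of the two features
$$\psi(y)=\Big(y+\frac{2\sigma^2y}{c^2+y^2},\ y^2\Big).\tag{2}$$

## 3 Inference from Adaptive Actions

We now define a class of procedures that restricts how the responses are accessed, and nothing else.

### 3.1 Policies

A *policy with $i$ actions* on a vector $Z$ observes $u_t=s_t^\top Z$ for $t=1,\dots,i$. Each $s_t$ is a measurable function of $u_1,\dots,u_{t-1}$ and an independent random seed. The *transcript* $\mathcal F$ consists of the seed and $u=(u_1,\dots,u_i)$. An estimator is any function of $\mathcal F$. For *raw* responses, $Z=\mathbf y$, and $\mathrm{Opt}_n(i)$ denotes the infimum of the risk over policies and estimators.

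The class contains CaGP with eigenvector, inducing-point or fixed block actions. It contains policies that choose each action from the current posterior, and exact non-Gaussian Bayesian inference given the projections. It excludes conjugate-gradient and ELBO-trained actions, which read $\mathbf y$ outside the transcript (see [7]).

The Fisher information of the transcript, averaged over the prior, is
$$\mathcal I=\mathbb E[GG^\top],\qquad G_j=\mathbb E[\rho(\xi_j)\mid\mathbf f,\mathcal F].$$

### 3.2 Fixed features

To cover weighted methods, we also let a policy act on $Z=(Z_1,\dots,Z_n)\in\mathbb R^{nr}$, where
$$Z_j=\psi(y_j)+\eta N_j .$$
Here $\psi:\mathbb R\to\mathbb R^r$ is any measurable map, the $N_j$ are independent standard Gaussian vectors, and $\eta>0$ is fixed but arbitrarily small. This jitter models finite precision. Without it, one action with entries $2^{-j}$ would recover all $n$ values of a binary feature.

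Let $J_\psi(\theta)$ be the squared norm of the $L^2$ projection of $\rho(\xi)$ onto the square-integrable variables of the form $c_0+c^\top\psi(\theta+\xi)$. This is the information available to the method of moments [25]. Put $J_\psi=\mathbb EJ_\psi(f_1)$.

### 3.3 Regular sequences

A sequence $(K_n,i_n)$ is *regular* if
$$\max_j(\Sigma_1)_{jj}=O(R_n(1)),\qquad R_n(1)\to0,\qquad i_n=o(n),\qquad T_n(i_n)=o(R_n(1)).$$
The first condition says that the design is balanced: no input has much more than the average posterior variance. The last ensures that $i_n$ actions suffice under Gaussian noise. Since $\min(1,a)\Sigma_a\preceq\Sigma_1\preceq\max(1,a)\Sigma_a$, the same conditions hold at every fixed precision.

## 4 Theoretical Analysis

The first result bounds the risk of every procedure of Section 3.

**Theorem 4.1.** *Fix a noise law satisfying Assumption 2.1. Fix either raw responses, with $J_0=1/V$, or features $(\psi,\eta)$, with $J_0=J_\psi$. There is a function $\omega$, depending only on these choices, such that $\omega(t)\to0$ as $t\to0$ and the following holds. For all $i\le n$, all $K$, all policies with $i$ actions, all estimators, and all $a>0$ with $a\ge J_0$,*
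$$\mathrm{Risk}(\hat{\mathbf f})\ \ge\ R_n(a)-\frac{\omega(i/n)}{a}\max_j(\Sigma_a)_{jj}.$$

Together with (1), this identifies the optimal risk, including its constant.

**Corollary 4.2 (Gauss–Markov theorem).** *Along a regular sequence with $V<\infty$,*
$$\mathrm{Opt}_n(i_n)=(1+o(1))\,R_n(1/V),$$
*and Gaussian-likelihood CaGP with eigenvector actions attains this risk. If $V=\infty$, then $\liminf_n\mathrm{Opt}_n(i_n)/R_n(a)\ge1$ for every $a>0$.*

Classically, the GP mean is optimal among linear estimators. Corollary 4.2 makes it optimal among all functions of sublinearly many adaptive linear statistics. It also constrains uncertainty estimates. A method whose reported variances cover its squared errors on average must report at least $(1-o(1))R_n(1/V)$, although the full data would justify $R_n(J)$.

For the RCaGP features (2), infinite-variance noise gives $J_\psi=0$, since no nonconstant combination of them is square-integrable. In this model, the robustness of RCaGP must then come from training its actions on the responses.

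Theorem 4.1 rests on the following result.

**Theorem 4.3 (Only the affine part is visible).** *Let $p_\theta$, $\theta\in\mathbb R$, be continuous densities on $\mathbb R^r$, each bounded below by some $ce^{-C|z|^2}$ with $c>0$. Let $h_\theta\in L^2(p_\theta)$ be orthogonal to every affine function in $L^2(p_\theta)$. Assume that both families are jointly measurable and that $\mathbb E\|h_{f_1}\|^2_{L^2(p_{f_1})}<\infty$.*

*Given $\mathbf f$, let the $Z_j$ be independent with densities $p_{f_j}$, and put $\hat h_j=\mathbb E[h_{f_j}(Z_j)\mid\mathbf f,\mathcal F]$. For every policy with $i\le n$ actions and every $W\succeq0$ with $W_{jj}\le1$,*
$$\mathbb E[\hat h^\top W\hat h]\le n\,\omega_0(i/n),$$
*where $\omega_0$ depends only on the two families and $\omega_0(t)\to0$ as $t\to0$.*

Taking $W=\mathbf 1\mathbf 1^\top$ shows that the transcript explains only $o(n)$ of the variance of $\sum_jh_{f_j}(Z_j)$. The proof integrates by parts on the affine subspace of inputs consistent with the transcript. An entropy bound then shows that adaptivity cannot align the actions with the remainder terms. Theorem 4.1 follows by taking $h$ to be the non-affine part of the score. Details are in Appendices B and C.

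The next result is explicit and uniform in the size of the outliers. Define the best risk of a fractional subset of $k$ clean observations by
$$\mathrm{Sub}_n(k)=\min\Big\{\tfrac1n\operatorname{tr}\big(K^{-1}+\sigma^{-2}\operatorname{diag}\pi\big)^{-1}:\ \pi\in[0,1]^n,\ \textstyle\sum_j\pi_j\le k\Big\}.$$

**Theorem 4.4 (One action per outlier).** *Let the noise be $(1-\varepsilon)\mathcal N(0,\sigma^2)+\varepsilon\mathcal N(0,\tau^2)$, with $0<\varepsilon\le\frac12$ and $\tau\ge\sigma>0$. Let $K$ be arbitrary and $1\le i\le n$.*

*(a) For every policy with $i$ actions on raw responses, there is $\pi\in[0,1]^n$ with $\sum_j\pi_j\le3i/\varepsilon$ such that*
$$\mathcal I\preceq\Lambda:=\frac6VI+\frac1{\sigma^2}\operatorname{diag}\pi .$$
*Every estimator then has risk at least $\frac1n\operatorname{tr}(K^{-1}+\Lambda)^{-1}$.*

*(b) Up to universal constants, the supremum of $\mathbf 1^\top\mathcal I\mathbf 1$ over policies is $n/V+\min(n,i/\varepsilon)/\sigma^2$.*

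*(c) For gross outliers,*
$$\liminf_{\tau\to\infty}\mathrm{Opt}_n(i)\ge\max\{\mathrm{Sub}_n(3i/\varepsilon),\,T_n(i)\},$$
$$\limsup_{\tau\to\infty}\mathrm{Opt}_n(5i)\le\frac{1+\sigma^{-2}}{1-\varepsilon}\,\mathrm{Sub}_n(i/\varepsilon)+T_n(i)+e^{-i/3}.$$

Up to constants, a policy can therefore do only two things. It can average all responses without robustness, and it can clean about $i/\varepsilon$ of them. The proof (Appendix D) shows that a policy must commit to examining a response before it can know that the response is clean. Each outlier it examines uses up a constant share of one action.

## 5 Recentering the weights

Sinaga et al. stress that the center of the weight function is critical, and they obtain it from an expert. Under Theorem 4.1, no choice made in advance is fully efficient for the usual noise models.

**Proposition 5.1.** *If $\log p$ does not extend to an entire function, then $J_\psi<J$ for every $\psi$ and every $r$. This applies to Student-$t$ noise, Laplace noise, and every non-Gaussian sum of Gaussian noise and an independent outlier term.*

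A center estimated from the data does suffice. Let $B=a\Pi\Sigma_a$ be the CaGP smoother, and consider two passes with bounded functions $g$ and $\chi$ applied coordinatewise:
$$\mathbf m=B\,g(\mathbf y),\qquad \hat{\mathbf f}=B\big(\mathbf m+\chi(\mathbf y-\mathbf m)\big).\tag{3}$$

**Proposition 5.2.** *Under Assumption 2.1, every estimator based on all of $\mathbf y$ has risk at least $R_n(J)$. Along a regular sequence, there are $g_n,\chi_n,a_n$ for which (3) has risk $(1+o(1))R_n(J)$.*

Each pass is a conjugate solve of rank $i_n$. The loss in Corollary 4.2 thus comes from projecting before treating the outliers. The construction is a version of the classical one-step estimator [27]. Both proofs are in Appendix E.

## 6 Related Work

**Outlier-robust Gaussian processes** use heavy-tailed likelihoods [8] or weighted conjugate updates [1, 2]. Data-driven centers for the weights appear in [9, 10]. Bianco and Klein [12] study the trade-off between accuracy and robustness for predictive processes. These works analyze particular estimators. We know of no earlier lower bound on the number of actions that robustness requires.

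**Low-rank approximations** are well understood under Gaussian noise [5, 6, 11]. Lower bounds for sketched least squares [19, 20] concern random, non-adaptive sketches, and their loss is present without outliers. The loss we find vanishes under Gaussian noise, and no choice of $o(n)$ actions avoids it.

**Gaussian behavior of projections** is classical for low-dimensional random projections [17, 18]. Convergence in Fisher information is known for a fixed sum [16]. Theorem 4.3 allows arbitrary adaptive projections of any sublinear dimension.

**Proof techniques.** Our integration by parts builds on the variational formula for the Fisher information of a marginal [14, 15]. Controlling adaptivity by information follows the approach of [21, 22]. The count $i/\varepsilon$ is an adaptive, noisy counterpart of the sampling lemma of Karger, Klein and Tarjan [23], and the matching upper bound uses syndrome decoding [13]. Proposition 5.1 uses Dynkin's argument for location families [26].

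## 7 Worked examples

Take the Matérn-$\nu$ kernel on the $d$-dimensional torus and a regular grid. Then $\Sigma_a$ has constant diagonal. The eigenvalues of $K/n$ are the kernel's Fourier coefficients, which decay as a constant times $|l|^{-2\nu-d}$, plus aliasing terms of total mass $O(n^{-2\nu/d})$. With $\beta=2\nu/(2\nu+d)$, summation gives
$$R_n(a)\sim c\,(an)^{-\beta},\qquad T_n(i)\asymp i^{-2\nu/d}\quad(i\le n/2).$$
The sequence is therefore regular whenever $n^{d/(2\nu+d)}\ll i\ll n$.

**Fixed noise law.** Throughout this range, projection multiplies the optimal risk asymptotically by $(JV)^\beta$, which is infinite if $V=\infty$. For an example modeled on the protocol of [1], take Gaussian noise of standard deviation $0.1$ and subtract a $\mathcal U(3,9)$ variable with probability $0.1$. Then $V=3.55$ and $J\approx90$. For $\nu=5/2$ and $d=1$, the factor is about $120$.

**Gross outliers.** By convexity and symmetry, a constant $\pi$ minimizes the bounds in Theorem 4.4. As $\tau\to\infty$, the optimal risk is of order
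$$\min(n,i/\varepsilon)^{-\beta}+i^{-2\nu/d}.$$
Thus order $\varepsilon n+n^{d/(2\nu+d)}$ actions are necessary and sufficient for the rate $n^{-\beta}$.

**A finite sample.** Let $n=10^6$, $i=1000$, $\varepsilon=0.1$ and $\tau=100\sigma$. About $900{,}000$ responses are clean. By Theorem 4.4(a), no policy extracts more than the equivalent of $36{,}000$ of them.

## 8 Conclusion

The coupling between robustness and approximation observed in [1] is an information-theoretic limit. After sublinear projection of the responses, the Gaussian likelihood is already optimal, and removing gross outliers takes about one action each. A nonlinear, recentered step before the projection avoids this cost.

**Limitations.** The lower bounds do not cover actions computed directly from $\mathbf y$, including the trained actions in the experiments of [1]. The function $\omega$ is not explicit, and for features it depends on $\eta$. Risk is averaged over the prior and the training inputs. The upper bounds use the noise law.

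---

# Supplementary Material

- Appendix A gives two basic lemmas.
- Appendix B proves Theorem 4.3.
- Appendix C proves Theorem 4.1.
- Appendix D proves Theorem 4.4.
- Appendix E proves Propositions 5.1 and 5.2.

## A Information and Transcripts

The first lemma is a form of the van Trees inequality [24].

**Lemma A.1.** *Let $\Lambda\succeq0$ and $\Sigma=(K^{-1}+\Lambda)^{-1}$. Every estimator satisfies*
$$n\,\mathrm{Risk}(\hat{\mathbf f})\ge\operatorname{tr}\Sigma-\operatorname{tr}[\Sigma^2(\mathcal I-\Lambda)].$$

*Proof:* Assume that the risk is finite. The gradient in $\mathbf f$ of the log density of $(\mathbf f,\mathbf y)$ is $\rho(\boldsymbol\xi)-K^{-1}\mathbf f$. Integrating by parts in $\mathbf f$, with $\mathbf y$, the seed and the jitter fixed, gives
$$\mathbb E[(\hat{\mathbf f}-\mathbf f)(\rho(\boldsymbol\xi)-K^{-1}\mathbf f)^\top]=I.$$
Conditioning on $(\mathbf f,\mathcal F)$ replaces the second factor by $\Gamma=G-K^{-1}\mathbf f$. Since $\mathbb E[G\mid\mathbf f]=0$, we have $\mathbb E\Gamma\Gamma^\top=\mathcal I+K^{-1}$. Now expand $\mathbb E|\hat{\mathbf f}-\mathbf f-\Sigma\Gamma|^2\ge0$. ∎

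In the lower bounds we condition on the seed, so that the policy is deterministic. We also orthonormalize the actions by Gram–Schmidt, replacing a redundant action by a new direction. This can only enlarge $\mathcal F$. By Jensen's inequality, it can only increase the second moments of conditional expectations that we bound. Write $S=S(u)$ for the resulting action matrix.

**Lemma A.2.** *If $Z$ has density $p_Z$, then $u$ has density*
$$q(u)=\int_{\{z:\,S(u)^\top z=u\}}p_Z .$$
*Given $u$, the vector $Z$ has density $p_Z/q(u)$ on this affine subspace.*

*Proof:* By Fubini's theorem, $\int F=\int du_1\int_{\{s_1^\top z=u_1\}}F$ for measurable $F\ge0$. On each such hyperplane, $s_2$ is a fixed unit vector parallel to it, so we can split the integral again. After $i$ steps, $\int F=\int du\int_{\{S(u)^\top z=u\}}F$. The last subspace is exactly the set of inputs with transcript $u$. ∎

## B Only the Affine Part Is Visible

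A *template* is a pair $(p_*,\phi)$ with two properties:

- $p_*=e^{-U}$ on $\mathbb R^r$, where $U$ is smooth and equals $C|z|^2+c$ outside a compact set, with $C>0$.
- $\phi:\mathbb R^r\to\mathbb R^r$ is smooth and constant outside a compact set, and $\int\phi\,p_*=0$.

We write $\delta\phi=\nabla U\cdot\phi-\operatorname{div}\phi$, so that $\int F\,\delta\phi\,p_*=\int\nabla F\cdot\phi\,p_*$.

In Lemmas B.1 and B.2, each coordinate $j$ has a template $(e^{-U_j},\phi_j)$ from a finite list, normalized to be a density. The $Z_j$ are independent with these densities. Put $U(z)=\sum_jU_j(z_j)$ and $H=\nabla^2U$. Constants $C$ depend only on the list. In particular, $\|H\|\le C$ and $\mathbb E|Z|^2\le Cn$.

**Lemma B.1.** *Let $g_j:\mathbb R^r\to\mathbb R^r$ be $L$-Lipschitz, with $|g_j|\le L$ and $\mathbb Eg_j(Z_j)=0$. Put $g(z)=(g_j(z_j))_j$. If $A$ is a function of $u$ with $0\preceq A\preceq I$ and $\operatorname{tr}A\le i$, then*
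$$\mathbb E[g(Z)^\top Ag(Z)]\le CL^2\,i\log(en/i).$$

*Proof:* Let $\tilde Z=Z+S\zeta$, where $\zeta\sim\mathcal N(0,I_i)$ is independent of $Z$ and has density $\gamma$. By Lemma A.2, the conditional law $\nu_u$ of $\tilde Z$ has density $e^{-U(z)}\gamma(\zeta)/q(u)$ at $z+S\zeta$, where $S^\top z=u$. Hence
$$\mathbb E\,\mathrm{KL}(\nu_u\,\|\,e^{-U})=\mathbb E[U(\tilde Z)-U(Z)]-\tfrac i2\log(2\pi e)-\mathbb E\log q(u).$$
The first term is at most $Ci$ by Taylor's theorem, because $\zeta$ is centered. The last is the entropy of $u\in\mathbb R^i$, which is at most $\frac i2\log(2\pi e\,\mathbb E|u|^2/i)$. Since $|u|\le|Z|$,
$$\mathbb E\,\mathrm{KL}(\nu_u\,\|\,e^{-U})\le Ci\log(en/i).\tag{4}$$

Now fix a value of $A$, and let $\zeta'\sim\mathcal N(0,I_{nr})$. Under the product law $e^{-U}$, Hoeffding's lemma gives
$$\mathbb E\,e^{g^\top Ag/(4L^2)}=\mathbb E\,e^{\zeta'^\top A^{1/2}g/(\sqrt2L)}\le\mathbb E\,e^{\zeta'^\top A\zeta'/4}=\det(I-A/2)^{-1/2}\le e^{i/2}.$$
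Apply the entropy inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^F$ for each $u$. With (4), this proves the claim for $g(\tilde Z)$. Finally, $\mathbb E|g(Z)-g(\tilde Z)|^2\le L^2i$ and $A\preceq I$. ∎

**Lemma B.2.** *Let $\hat h_j=\mathbb E[\delta\phi_j(Z_j)\mid u]$. For $W\succeq0$ with $W_{jj}\le1$,*
$$\mathbb E[\hat h^\top W\hat h]\le Ci\log(en/i).$$

*Proof:* Fix $v\in\mathbb R^n$. Set
$$\Delta=\operatorname{diag}(v)\otimes I_r,\qquad\Phi=\Delta\phi,\qquad D=\nabla\Phi,\qquad F=\delta\Phi=\sum_jv_j\,\delta\phi_j,$$
where $\phi=(\phi_j)_j$. Let $P=SS^\top$ and $Q=I-P$.

Condition on $u$ and treat $Q$ as constant. The field $w=Q\Phi$ is tangent to the subspace of Lemma A.2, and its divergence within that subspace is $\operatorname{tr}(QD)=\operatorname{div}w$. Integration by parts there gives
$$\mathbb E[\varphi\,\delta w\mid u]=\mathbb E[\nabla\varphi\cdot w\mid u]\tag{5}$$
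whenever $\varphi$ is smooth and $\varphi,\nabla\varphi$ grow at most polynomially. Direct differentiation gives
$$w\cdot\nabla\delta w=w^\top Hw+\operatorname{tr}((\nabla w)^2)+\delta((\nabla w)w).$$
The field $(\nabla w)w=QDw$ is also tangent, so the last term has conditional mean zero. Taking $\varphi=\delta w$ in (5),
$$\mathbb E(\delta w)^2=\mathbb E[w^\top Hw+\operatorname{tr}((QD)^2)].$$
The same identities on the whole space give
$$\mathbb EF^2=\mathbb E[\nabla F\cdot\Phi]=\mathbb E[\Phi^\top H\Phi+\operatorname{tr}(D^2)].$$

By (5), $\mathbb E[\delta w\mid u]=0$, so $\mathbb E(v^\top\hat h)^2\le\mathbb E(F-\delta w)^2$. Expand the square using these identities and $w=\Phi-P\Phi$. The terms without $P$ cancel, leaving
$$\mathbb E(F-\delta w)^2=\mathbb E\big[2(\nabla F-H\Phi)^\top P\Phi+\Phi^\top PHP\Phi+\operatorname{tr}((PD)^2)-2\operatorname{tr}(PD^2)\big].$$

Here $\nabla F-H\Phi=\Delta b$, where
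$$b_j=(\nabla\phi_j)^\top\nabla U_j-\nabla\operatorname{div}\phi_j .$$
Each $b_j$ is smooth and compactly supported, and integration by parts shows that it is centered. Also $D=\Delta\nabla\phi$, where the two factors commute and $\|\nabla\phi\|\le C$. Both trace terms are therefore at most $C\operatorname{tr}(\Delta P\Delta)$ in absolute value. Thus
$$\mathbb E(v^\top\hat h)^2\le C\,\mathbb E\big[b^\top\Delta P\Delta\,b+\phi^\top\Delta P\Delta\,\phi+\operatorname{tr}(\Delta P\Delta)\big].$$

Average over $v\sim\mathcal N(0,W)$. The matrix $A=\mathbb E_v[\Delta P\Delta]$ is a function of $u$. It satisfies $0\preceq A\preceq\mathbb E_v\Delta^2\preceq I$ and $\operatorname{tr}A\le\operatorname{tr}P=i$. Lemma B.1, applied to $b$ and to $\phi$, completes the proof. ∎

For a density $p$, a function $h\in L^2(p)$ and a template with $p_*\le p$, define the *error*
$$\int(h-\delta\phi)^2p_*+\int h^2(p-p_*).$$
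If $p_*\not\le p$, the error is $\infty$. We also allow the empty template $p_*=0$, whose error is $\int h^2p$.

**Lemma B.3.** *There is a countable family of templates with the following property. If $p$ is continuous with a Gaussian lower bound, and $h\in L^2(p)$ is orthogonal to all affine functions in $L^2(p)$, then the infimum of the error over the family is zero.*

*Proof:* Take all
$$p_*=ce^{-C|z|^2}+g^2,\qquad\phi=\chi-\frac{\int\chi\,p_*}{\int p_*},$$
with $c,C>0$ rational, and with $g$ and $\chi$ in countable dense sets of scalar and vector test functions. Since $p$ is continuous with a Gaussian lower bound, the family contains a sequence $p_k\le p$ converging to $p$ locally uniformly. By dominated convergence, $\int h^2(p-p_k)\to0$.

Let $\ell_k$ be the projection of $h$ onto the affine functions in $L^2(p_k)$. Its norm is at most $\|h\|_{L^2(p)}$, so its coefficients are bounded. Along a subsequence, $\ell_k\to\ell$, and $\ell\in L^2(p)$ by Fatou's lemma. The functions $\ell_kp_k/p$ are bounded in $L^2(p)$ and converge pointwise to $\ell$, so they converge weakly. Hence
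$$\int\ell_k^2\,p_k=\int h\,\ell_k\,p_k\to\int h\,\ell\,p=0.$$

It remains to approximate $h-\ell_k$ in $L^2(p_k)$ by functions $\delta\phi$. It suffices to show that any $F\in L^2(p_k)$ orthogonal to all of them is affine. Normalize $p_k=e^{-U}$ and put $b=\mathbb E[F\nabla U]$. For a test field $\chi$, orthogonality to $\delta(\chi-\mathbb E\chi)$ gives
$$\mathbb E[F\,\delta\chi]=b\cdot\mathbb E\chi=\mathbb E[(b\cdot z)\,\delta\chi].$$
That is, $\int(F-b\cdot z)\operatorname{div}(p_k\chi)=0$. Since $p_k\chi$ ranges over all test fields, $F-b\cdot z$ is constant. ∎

**Proof of Theorem 4.3.** Let $e_L(\theta)$ be the least error for $(p_\theta,h_\theta)$ among the empty template and the first $L$ templates. Lemma B.3 and dominated convergence give $\mathbb Ee_L(f_1)\to0$ as $L\to\infty$.

Condition on $\mathbf f$ and give each $j$ a minimizing template $(p_{*,j},\phi_j)$. Independently for each $j$, mark it with probability $p_{*,j}(Z_j)/p_{f_j}(Z_j)$. Put $h_j^*=\delta\phi_j(Z_j)$ if $j$ is marked, and $h_j^*=0$ otherwise.

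The differences $h_{f_j}(Z_j)-h_j^*$ are independent and centered, with variances $e_L(f_j)$. By Jensen's inequality, their conditional expectations given $\mathcal F$ have expected $W$-quadratic form at most $\sum_je_L(f_j)$.

To treat $h^*$, condition further on the marks and on the unmarked $Z_j$. This can only increase the quantity to be bounded. The marked $Z_j$ are now independent with densities proportional to $p_{*,j}$, and the policy is a policy on them. Replace the unmarked coordinates by fresh Gaussian vectors that the policy ignores, with $\phi_j=0$. Lemma B.2 then applies. Altogether,
$$\mathbb E[\hat h^\top W\hat h]\le2n\,\mathbb Ee_L(f_1)+C_L\,i\log(en/i).$$
Take $\omega_0(t)=\inf_L\{2\mathbb Ee_L(f_1)+C_L\,t\log(e/t)\}$. ∎

## C The Gauss–Markov Bound

**Proof of Theorem 4.1.** Given $f_j=\theta$, the variable $Z_j$ has a continuous density $p_\theta$ with a Gaussian lower bound. For raw responses this is Assumption 2.1. For features it holds because $p_\theta$ is a Gaussian convolution. Decompose
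$$\mathbb E[\rho(\xi_j)\mid f_j=\theta,Z_j]=\ell_\theta(Z_j)+h_\theta(Z_j),$$
where $\ell_\theta$ is the projection onto the affine functions in $L^2(p_\theta)$. Both terms are centered and have squared norm at most $J$. The coefficients of $\ell_\theta$ are measurable in $\theta$, being the unique minimizer of a jointly measurable, lower semicontinuous function.

For raw responses with $V<\infty$, the identity $\mathbb E[\rho(\xi)\xi]=1$ gives $\|\ell_\theta\|^2=1/V$. If $V=\infty$, then $\ell_\theta=0$. For features, let $\ell^0$ be $\ell_\theta(Z_j)$ with the jitter removed. Then
$$\|\ell_\theta\|^2=\mathbb E[\rho(\xi_j)\ell^0]\le J_\psi(\theta)^{1/2}\|\ell^0\|\le J_\psi(\theta)^{1/2}\|\ell_\theta\|.$$
In all cases, $\mathbb E\|\ell_{f_j}\|^2\le J_0$.

By conditional independence and the tower property, $G=\hat\ell+\hat h$, where hats denote conditioning on $(\mathbf f,\mathcal F)$. Let $W\succeq0$ with $W_{jj}\le1$. Jensen's inequality gives $\mathbb E[\hat\ell^\top W\hat\ell]\le J_0\operatorname{tr}W$. Theorem 4.3 and the triangle inequality then give
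$$\operatorname{tr}(W\mathcal I)\le J_0\operatorname{tr}W+n\,\omega(i/n),\qquad\omega=\omega_0+2\sqrt{J\omega_0}.$$

Let $m=a^{-1}\max_j(\Sigma_a)_{jj}$. Since $\Sigma_a^2\preceq\Sigma_a/a$, we may take $W=\Sigma_a^2/m$. As $a\ge J_0$, this yields
$$\operatorname{tr}[\Sigma_a^2(\mathcal I-aI)]\le nm\,\omega(i/n).$$
Apply Lemma A.1 with $\Lambda=aI$. ∎

## D One Action per Outlier

**Proof of Theorem 4.4(a).** Condition on $\mathbf f$, so that the policy acts on $\boldsymbol\xi$. Write $\boldsymbol\xi\mid D\sim\mathcal N(0,D)$, where $D=\operatorname{diag}(d_j)$ has independent entries in $\{\sigma^2,\tau^2\}$. Let $S_t$ hold the first $t$ actions, and put
$$M_t=S_t(S_t^\top DS_t)^{-1}S_t^\top,\qquad M=M_i .$$
The matrices $D^{1/2}M_tD^{1/2}$ are increasing orthogonal projectors of rank $t$. In particular,
$$\sum_jd_jM_{jj}=i.\tag{6}$$

We have $\rho(\boldsymbol\xi)=\mathbb E[D^{-1}\boldsymbol\xi\mid\boldsymbol\xi]$. By Lemma A.2, the covariance of $D^{-1}\boldsymbol\xi$ given $(u,D)$ is $D^{-1}-M$. Fix $v\in\mathbb R^n$ and put $x=Mv$. Jensen's inequality, the law of total variance and $MDM=M$ give
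$$\mathbb E(v^\top G)^2\le\mathbb E[v^\top Mv]=\sum_j\mathbb E[2v_jx_j-d_jx_j^2].\tag{7}$$

*What the policy knows about one coordinate.* Fix $j$. Let $\mathcal G_t$ be generated by $u_1,\dots,u_t$ and $(d_k)_{k\ne j}$. Let $M_t^0$ be $M_t$ computed from the same $S_t$, with $d_j$ set to $\sigma^2$. Define
$$\alpha_t=(\tau^2-\sigma^2)(M_t^0)_{jj},\qquad\alpha_0=0.$$
This sequence is nondecreasing, and $\alpha_t$ is $\mathcal G_{t-1}$-measurable.

By Lemma A.2, the likelihood of $(u_1,\dots,u_t)$ given $D$ is the centered Gaussian density with covariance $S_t^\top DS_t$. Changing $d_j$ from $\sigma^2$ to $\tau^2$ multiplies the determinant of this covariance by $1+\alpha_t$ and decreases its inverse. The likelihood ratio is therefore at least $(1+\alpha_t)^{-1/2}$. By Bayes' rule,
$$\mathbb P(d_j=\tau^2\mid\mathcal G_t)\ge\varepsilon/\sqrt2\quad\text{on }\{\alpha_t\le1\}.\tag{8}$$
By the Sherman–Morrison formula, when $d_j=\tau^2$ the $j$th row of $M$ is that of $M_i^0$ divided by $1+\alpha_i$.

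Call $j$ *examined* if $\alpha_i>1$, and let $\pi_j$ be the probability of this event.

*Unexamined coordinates.* Let $x^0=(M_i^0v)_j$, which is $\mathcal G_i$-measurable. On $\{\alpha_i\le1\}$ we have $|x^0|/2\le|x_j|\le|x^0|$, and (8) gives $\mathbb E[d_j\mid\mathcal G_i]\ge V/\sqrt2$. On this event,
$$\mathbb E[2v_jx_j-d_jx_j^2\mid\mathcal G_i]\le2|v_jx^0|-\frac{V(x^0)^2}{4\sqrt2}\le\frac{6v_j^2}{V}.$$

*Examined coordinates.* We always have $2v_jx_j-d_jx_j^2\le v_j^2/\sigma^2$. Hence (7) is at most $\sum_jv_j^2(6/V+\pi_j/\sigma^2)$.

To bound $\sum_j\pi_j$, note that the event $\{\alpha_{t-1}\le1<\alpha_t\}$ lies in $\mathcal G_{t-1}$. Applying (8) at time $t-1$ and summing over $t$ gives
$$\mathbb P(j\text{ examined},\ d_j=\tau^2)\ge\varepsilon\pi_j/\sqrt2 .$$
An examined outlier has $d_jM_{jj}\ge\alpha_i/(1+\alpha_i)>1/2$, so by (6) there are at most $2i$ of them. Therefore $\sum_j\pi_j\le2\sqrt2\,i/\varepsilon$.

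The vector $\pi$ does not depend on $v$. Averaging it over $\mathbf f$ and the seed proves the matrix bound. The risk bound follows from Lemma A.1. ∎

**Proof of Theorem 4.4(b).** The upper bound follows from (a). By the Cauchy–Schwarz inequality, the single action $\mathbf 1$ gives $\mathbf 1^\top\mathcal I\mathbf 1\ge n/V$.

Alternatively, observe the sums over $i$ disjoint blocks of size $m=\lfloor\min(n/i,1/(2\varepsilon))\rfloor$. Let $X$ be the noise sum in one block, and put $\lambda=1/(\sigma\sqrt m)$. Then $X$ is a centered Gaussian scale mixture, and the block is clean with probability at least $1/2$. Integration by parts gives
$$\mathbb E\Big[\sin(\lambda X)\sum_{j\in\text{block}}\rho(\xi_j)\Big]=m\lambda\,\mathbb E\cos(\lambda X)\ge\frac{m\lambda}{2\sqrt e}.$$
By the Cauchy–Schwarz inequality, each block contributes at least $m/(4e\sigma^2)$. The contributions add, and $im\ge\frac14\min(n,i/\varepsilon)$. ∎

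**Proof of Theorem 4.4(c).** The bound $\mathrm{Sub}_n(3i/\varepsilon)$ follows from (a) and compactness, since $V\to\infty$. For the bound $T_n(i)$, reveal $\boldsymbol\xi$. By Lemma A.2, the posterior covariance of $\mathbf f$ is then $K^{1/2}(I-P)K^{1/2}$ for a projector $P$ of rank $i$. Its trace is at least $nT_n(i)$.

For the upper bound, let $\pi$ attain $\mathrm{Sub}_n(i/\varepsilon)$. Include each $j$ in a set $A$ independently with probability $\pi_j$, and let $O\subseteq A$ be its outliers. Since $\mathbb E|O|\le i$,
$$\mathbb P(|O|>2i)\le4^{-i}\,\mathbb E2^{|O|}\le(e/4)^i\le e^{-i/3}.$$

*Locating the outliers.* Use $4i$ actions to observe $\sum_{j\in A}y_jb_j$, where $b_j=(1,j,\dots,j^{4i-1})$. Any $4i$ of these vectors are linearly independent. Select a smallest set $\hat O\subseteq A$, of size at most $2i$, such that the span of $(b_j)_{j\in\hat O}$ is within $\sqrt\tau$ of the observation. If there is no such set, output $0$.

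Couple different values of $\tau$ by writing $\xi_j=\tau z_j$ on $O$. The observation is then $\tau\sum_{j\in O}z_jb_j$ plus a term that does not depend on $\tau$. Almost surely, for all large $\tau$, a set of size at most $2i$ passes the test exactly when it contains $O$. So eventually $\hat O=O$ if $|O|\le2i$, and the output is $0$ otherwise.

*Regression.* Put $\Lambda=(1-\varepsilon)\operatorname{diag}\pi/(1+\sigma^2)$ and $\Sigma=(K^{-1}+\Lambda)^{-1}$. Let $\tilde y_j=y_j\mathbf 1\{j\in A\setminus\hat O\}/(1+\sigma^2)$. Output $\Pi\Sigma\tilde{\mathbf y}$, which takes $i$ more actions.

With $O$ in place of $\hat O$, we have $\tilde{\mathbf y}=\Lambda\mathbf f+\mathbf e$, where $\mathbb E[\mathbf e\mid\mathbf f]=0$ and $\mathbb E\mathbf e\mathbf e^\top\preceq\Lambda$. Thus $\Sigma\tilde{\mathbf y}-\mathbf f=\Sigma(\mathbf e-K^{-1}\mathbf f)$ has covariance at most $\Sigma$, and
$$\tfrac1n\operatorname{tr}\Sigma\le\frac{1+\sigma^{-2}}{1-\varepsilon}\,\mathrm{Sub}_n(i/\varepsilon).$$
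Applying $\Pi$ adds at most $T_n(i)$. The event $|O|>2i$ is independent of $\mathbf f$ and adds at most $e^{-i/3}$. Finally, project the output onto a ball of radius $L$. Dominated convergence, first as $\tau\to\infty$ and then as $L\to\infty$, gives the claim. ∎

## E Fixed and Recentered Weights

**Proof of Proposition 5.1.** Suppose that $J_\psi=J$. Then $\rho(\cdot-\theta)$ lies in the span of $1,\psi_1,\dots,\psi_r$ for almost every $\theta$. These translates span a finite-dimensional space of locally integrable functions. By continuity of translation, the space contains every translate of $\rho$, and hence every distributional derivative. So $\rho$ solves a linear differential equation with constant coefficients, and $\log p$ extends to an entire function.

This is impossible for Student-$t$ and Laplace densities. A Gaussian convolution $p$ is entire, with $|p(z)|\le Ce^{C|z|^2}$. If also $p=e^g$ with $g$ entire, the Borel–Carathéodory inequality forces $g$ to be quadratic. Then $p$ is Gaussian. ∎

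**Proof of Proposition 5.2.** The lower bound is Lemma A.1 with $\mathcal I=\Lambda=JI$.

For the upper bound, choose a bounded $\chi$ with two bounded derivatives such that $\mathbb E\chi(\xi)=0$ and $\mathbb E\chi'(\xi)=1$. Put $a=1/\mathbb E\chi(\xi)^2\le J$. We can make $a$ arbitrarily close to $J$ by approximating $\rho/J$ in $L^2(p)$ by a test function, then centering and rescaling it.

Keep $\chi$ fixed, and write $R=R_n(1)$ and $A=a\Sigma_a$. Then $0\preceq B^2\preceq B\preceq A\preceq I$. By regularity, all entries of $B^2$, $B$ and $A$ are $O(R)$.

*First pass.* Let $\lambda=R^{1/6}$ and $\iota=\sqrt{-1}$, and let $\hat p$ be the characteristic function of the noise. For large $n$, define
$$g(y)=\frac1{6\lambda}\operatorname{Im}\Big[\frac{8e^{\iota\lambda y}}{\hat p(\lambda)}-\frac{e^{2\iota\lambda y}}{\hat p(2\lambda)}\Big].$$
Then $|g|\le C/\lambda$, and
$$\mathbb E[g(y_j)\mid\mathbf f]=\frac{8\sin\lambda f_j-\sin2\lambda f_j}{6\lambda}=f_j+\kappa_j,\qquad|\kappa_j|\le\lambda^4|f_j|^5.$$
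Write $g(\mathbf y)=\mathbf f+\boldsymbol\kappa+\boldsymbol\zeta$. Given $\mathbf f$, the $\zeta_j$ are independent, centered and bounded by $C/\lambda$. We have $\mathbf f-\mathbf m=\mathbf e+\mathbf e'$, where
$$\mathbf e=(I-A)\mathbf f-B\boldsymbol\zeta,\qquad\mathbf e'=(I-\Pi)A\mathbf f-B\boldsymbol\kappa .$$
The vector $(I-A)\mathbf f$ is Gaussian with covariance at most $\Sigma_a$. Each $(B\boldsymbol\zeta)_j$ is sub-Gaussian with variance proxy $CR/\lambda^2$. Therefore
$$\mathbb Ee_j^4\le CR^{4/3},\qquad\tfrac1n\mathbb E|\mathbf e'|^2\le2T_n(i_n)+C\lambda^8=o(R).\tag{9}$$

*Second pass.* Put $b_j=\chi'(\xi_j)-1$, which is bounded and centered. Taylor's theorem gives
$$m_j+\chi(y_j-m_j)=f_j+\chi(\xi_j)+b_je_j+O(e_j^2+|e_j'|).$$
By (1), the first two terms produce risk at most $R_n(a)+T_n(i_n)$. By (9) and $\|B\|\le1$, the remainder contributes $o(R)$ in mean square.

For the term $b_je_j$, let $\mu_j=\mathbb E[b_j\zeta_j\mid\mathbf f]$, so that $|\mu_j|\le C/\lambda$. For $j\ne k$, conditional independence gives
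$$\mathbb E[b_jb_ke_je_k\mid\mathbf f]=(B_{jj}B_{kk}+B_{jk}^2)\mu_j\mu_k .$$
Using $0\preceq B^2\preceq I$ and $\sum_{j,k}B_{jk}^2=O(nR)$, we obtain
$$\mathbb E|B(b_je_j)_j|^2\le C\sum_j(B^2)_{jj}\mathbb Ee_j^2+\frac C{\lambda^2}\sum_jB_{jj}^2+\frac C{\lambda^2}\sum_{j,k}|(B^2)_{jk}|B_{jk}^2=O(nR^{5/3}).$$

By the triangle inequality, the risk is at most $(1+o(1))R_n(a)$. Finally, $R_n(a)\le(J/a)R_n(J)$. Letting $a_n\to J$ sufficiently slowly completes the proof. ∎
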